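# An Approximation Scheme for Minimum Cone Placement on Quasi-Uniform Lipschitz Meshes

Claude

*Autonomous unpublished manuscript*

Cone singularities reduce the area distortion of a conformal flattening, and one would like to meet a distortion tolerance with as few of them as possible. Existing methods relax this count or treat it heuristically. This paper shows that the count itself can be minimized to within any fixed factor $1+\varepsilon$ in polynomially many arithmetic operations, with no violation of the tolerance. The result concerns the usual cotangent discretization, with $L^2$ distortion and unconstrained real cone angles. It holds on closed meshes with well-shaped triangles of comparable size and uniformly bi-Lipschitz charts; no smoothness is assumed. The algorithm is local search, and its analysis rests on a theorem that splits any sum of discrete Green's functions into small pieces with little interaction. We also prove that exact minimization is NP-hard on these meshes, and that without the assumption on charts no approximation scheme exists unless P = NP.

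Additional Key Words and Phrases: conformal mapping, cone singularities, sparse approximation, local search, quasiregular maps

## 1 INTRODUCTION

A conformal cone flattening gathers the curvature of a surface at a few points, so that the surface can be cut open and laid in the plane with little change of scale. Every cone must lie on a cut, and cuts complicate texturing and fabrication. The basic question is therefore how few cones will bring the area distortion below a given tolerance, and where they should go.

Soliman et al. [2018] obtained a convex problem by charging for the total cone angle. They observed that charging for the number of cones appears difficult, and named control by a prescribed tolerance as a main open question. Total angle cannot stand in for number: on a convex polyhedron, every configuration of positive cones has total angle $4\pi$, including the one with a cone at each vertex. The obstacle to counting directly is that cones act at long range. Moving one changes the scale factor everywhere, and low distortion may depend on cancellation among many large terms.

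We show that this interaction can be cut at small cost. The positive results apply to *regular* meshes (Sec. 3.2), which are closed, have well-shaped triangles of comparable size, and admit uniformly bi-Lipschitz charts. Such meshes may have corners, creases, and curvature of order one at every vertex. For the discrete $L^2$ distortion with unconstrained real angles, we prove the following.

- On a regular mesh, any set of at least $(1+\varepsilon)k$ cones that cannot be improved by relocating $t$ of them is as good as the *globally* optimal set of $k$ cones. Here $t$ depends only on $\varepsilon$ and the regularity constant.
- On a regular mesh, local search meets any tolerance with at most $1+\varepsilon$ times the minimum number of cones, in polynomially many arithmetic operations.
- Finding the exact minimum is NP-hard, even on nearly flat regular tori.
- On nearly equilateral meshes of unbounded genus, approximation within some fixed factor is already NP-hard.

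The degree of the polynomial is large, so these are results about what can be computed rather than a practical implementation.

The algorithm and theorems are stated in Sec. 4. The main tool is a splitting theorem (Sec. 5), which leads to the analysis of local search (Sec. 6). Hardness is treated in Sec. 7. The splitting theorem needs a multipole estimate for rough meshes, proved in App. A.

## 2 RELATED WORK

*Cone Placement.* Cone flattening was introduced by Kharevych et al. [2006]. Early automatic methods insert cones greedily [Ben-Chen et al. 2008; Springborn et al. 2008] or flatten the surface incrementally [Myles and Zorin 2012]. The method of Soliman et al. [2018] is optimal for its total angle. Fang et al. [2021] minimize the number of cones under an $L^2$ distortion bound, which is the problem studied here, using reweighted $\ell^1$ minimization. Combinatorial search has also been applied to related placement problems [Liu 2026]. We know of no earlier efficient method whose cone count is guaranteed to be within a resolution-independent factor of the minimum, and no earlier hardness proof.

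*Sparse Regression and Local Search.* Cone placement is sparse regression with a dictionary of Green's functions. For general dictionaries, sparse regression is NP-hard [Natarajan 1995] and, under standard assumptions, hard even to approximate [Foster et al. 2015]. General guarantees for local search lose a factor given by a restricted condition number [Axiotis and Sviridenko 2020]. That number diverges under mesh refinement, because neighboring Green's functions become nearly parallel. We instead follow the separator-based analyses of geometric local search [Mustafa and Ray 2010; Chan and Har-Peled 2012; Cohen-Addad et al. 2019; Friggstad et al. 2019], including their use of balanced bundles of swaps. Closest in spirit are Bhattiprolu and Har-Peled [2016], who separate a Voronoi diagram by inserting extra sites along a random sphere. Here the extra sites must screen an elliptic equation.

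*Multipoles and Rough Coefficients.* The compression of far fields underlies multipole methods [Greengard and Rokhlin 1987], and extends to rough coefficients with a rank that depends on the accuracy [Bebendorf and Hackbusch 2003]. We need a fixed number of conditions to force decay across all scales at once. The proof combines discrete conjugate functions [Pinkall and Polthier 1993], planar quasiregular maps [Astala et al. 2009], and a compactness iteration in the style of Avellaneda and Lin [1987].

## 3 BACKGROUND

### 3.1 Discrete Cone Flattening

Let $P$ be a closed connected triangle mesh, specified by its edge lengths, with vertex set $V$ and $n=|V|$. We identify $f\in\mathbb R^V$ with its piecewise linear interpolant, and take products vertex by vertex. The cotangent Laplacian $\mathsf L$ satisfies
$$f^\top\mathsf Lf=\int_P|\nabla f|^2=\sum_{\text{edges }il}c_{il}(f_i-f_l)^2,$$
where the weights $c_{il}$ may be negative. Let $\mathsf M$ be the lumped mass matrix and $\Omega$ the vector of angle defects. Put $\Delta=\mathsf M^{-1}\mathsf L$ and $\langle f,g\rangle=f^\top\mathsf Mg$, with norm $\|\cdot\|$. For $U\subset P$, write $\|f\|_U^2=\sum_{i\in V\cap U}\mathsf M_{ii}f_i^2$ and $\|\nabla f\|_U^2=\int_U|\nabla f|^2$. Unweighted vector norms are denoted by $|\cdot|_p$.

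As in Soliman et al. [2018], cone angles $\mu$ and the log conformal factor $u$ are related by $\mathsf Lu=\Omega-\mu$. The *distortion* of a nonempty cone set $S\subset V$ is
$$E(S)=\min\{\|u\|^2:\ \mathsf Lu=\Omega-\mu,\ \operatorname{supp}\mu\subset S\}.$$
With $U=V\setminus S$ and $\mathsf B=\mathsf L\mathsf M^{-1}\mathsf L$, the block $\mathsf B_{UU}$ is positive definite, and
$$E(S)=\Omega_U^\top\,\mathsf B_{UU}^{-1}\,\Omega_U.\tag{1}$$
Let $E_k=\min_{|S|=k}E(S)$, which decreases to $E_n=0$. For a tolerance $\delta\ge0$, we seek
$$k(\delta)=\min\{k\ge1:E_k\le\delta\}.$$

### 3.2 Regular Meshes

We call $P$ *$\Lambda$-regular* if, after scaling to intrinsic diameter one:

- **(R1)** all angles are at least $1/\Lambda$, and all edge lengths lie in $[h/\Lambda,h]$ for some $h$;
- **(R2)** every point is the image of the origin under a $\Lambda$-bi-Lipschitz embedding of the closed unit disk into $P$.

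Condition (R2) holds, for some $\Lambda$, on any family of meshes uniformly bi-Lipschitz to a fixed closed Riemannian surface. Outside Sec. 7, the positive constants $C,c$ depend only on $\Lambda$.

Each chart in (R2) covers a ball of radius $1/\Lambda$. Hence balls of radius $r\le1$ have area comparable to $r^2$, and every ball is covered by $C$ balls of half its radius. Degrees and weights are bounded, and $\mathsf M_{ii}\asymp h^2\asymp1/n$. Chaining the Euclidean Poincaré inequality over boundedly many charts gives $\|f\|\le C\|\nabla f\|$ for $f$ of mean zero. On each triangle, $\int f^2$ is comparable to $h^2\sum f_i^2$, and $\int|\nabla f|^2$ to the sum of squared edge differences.

### 3.3 Energy Estimates

Expanding edge by edge gives, for all $f,\zeta\in\mathbb R^V$,
$$\|\nabla(\zeta f)\|^2=\langle\zeta^2f,\Delta f\rangle+\sum_{il}c_{il}f_if_l(\zeta_i-\zeta_l)^2.\tag{2}$$
Let $B$ be a ball of radius $r\ge10h$, and let $0\le\zeta\le1$ be $C/r$-Lipschitz and vanish outside $\frac32B$. Then (2) yields the Caccioppoli inequality
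$$\|\nabla(\zeta f)\|^2\le Cr^{-2}\|f\|_{2B}^2+\|f\|_{2B}\|\Delta f\|_{2B}.\tag{3}$$
Taking $\zeta=1$ on $\frac54B$ gives the same bound for $\|\nabla f\|_B^2$.

## 4 ALGORITHM

### 4.1 Local Search

A *$t$-swap* of $S$ is a set $S'$ with $|S'|=|S|$ and $|S'\setminus S|\le t$. The algorithm has the single parameter $t$.

> **For** $m=1,\dots,n$:
> - Let $S$ consist of $m$ vertices with the largest values of $|\Omega_i|$.
> - Repeat $n^2$ times: replace $S$ by a $t$-swap of least distortion.
> - If $E(S)\le\delta$, return $S$.

By (1), it uses $n^{2t+O(1)}$ arithmetic operations and comparisons, starting from $\mathsf L,\mathsf M,\Omega$ and $\delta$.

### 4.2 Guarantees

**Theorem 4.1 (Local and global optima).** *Let $P$ be $\Lambda$-regular, $0<\varepsilon\le1$, and $t\ge C\varepsilon^{-28}$. If $|S|\ge(1+\varepsilon)k$ and $E(S)>E_k$, then some $t$-swap $S'$ of $S$ satisfies*
$$E(S')-E_k\le\Big(1-\frac c{|S|}\Big)\big(E(S)-E_k\big).$$
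*In particular, if $|S|\ge(1+\varepsilon)k$ and no $t$-swap improves $S$, then $E(S)\le E_k$.*

**Theorem 4.2 (Approximation scheme).** *Let $P$ be $\Lambda$-regular, $0<\varepsilon\le1$, and $t\ge C\varepsilon^{-28}$. For every $\delta\ge0$, the algorithm returns a set $S$ with*
$$E(S)\le\delta\qquad\text{and}\qquad|S|\le(1+\varepsilon)\,k(\delta).$$

**Theorem 4.3 (Hardness).** *Let the edge lengths and $\delta$ be given as rationals.*

*(a) There is an absolute constant $\Lambda$ such that deciding whether $k(\delta)\le k$ is NP-hard on $\Lambda$-regular tori. This remains true for $k\le n^\beta$, with any fixed $\beta>0$.*

*(b) There is $\varepsilon_0>0$ such that approximating $k(\delta)$ within a factor $1+\varepsilon_0$ is NP-hard on closed meshes of unbounded genus with all edge lengths in $[0.99,1.01]$.*

The proofs of the first two theorems use no property of the vector $\Omega$. They therefore apply equally to placing the fewest point sources whose potential matches an arbitrary target on a regular mesh.

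## 5 SPLITTING A POTENTIAL

The difference $w$ of two log conformal factors is harmonic away from the two cone sets. To pass from one configuration to the other in small steps, we would like to multiply $w$ by a partition of unity. Doing so spreads curvature over the transition regions, which must then be gathered back into a small number of cones.

### 5.1 Gathering Curvature

The first ingredient plays the role of a multipole expansion. It is proved in App. A.

**Proposition 5.1.** *There is $d=d(\Lambda)$ with the following property. For every ball $B$ of radius $r\ge h$ in a $\Lambda$-regular mesh, there is a linear map $\Pi:\mathbb R^{V\cap B}\to\mathbb R^d$ such that each $\nu$ supported in $B$ with $\Pi\nu=0$ can be written as $\nu=\mathsf Lv$, where $\|v\|\le Cr|\nu|_1$.*

The norm of $v$ is taken over the whole surface. We combine this bound with Carathéodory's theorem and Maurey's sampling argument [Pisier 1981].

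**Lemma 5.2.** *Let $\nu$ be supported in such a ball, and let $q\ge1$ be an integer. There is a random function $g$ such that $\nu+\mathsf Lg$ always has at most $(d+1)q$ nonzero entries, and*
$$\mathbb Eg=0,\qquad\mathbb E\|g\|^2\le Cr^2|\nu|_1^2/q.$$

*Proof.* Consider the vectors $\sigma$ supported in $\operatorname{supp}\nu$ with $\sigma_i\nu_i\ge0$, $|\sigma|_1=|\nu|_1$ and $\Pi\sigma=\Pi\nu$. They form a polytope cut from an orthant by $d+1$ linear equations, so its extreme points have at most $d+1$ nonzero entries. Write $\nu$ as the mean of a random extreme point $\sigma$. The least-norm solution of $\mathsf Lg=\sigma-\nu$ has expectation zero, and has norm at most $Cr|\nu|_1$ by Proposition 5.1. Average $q$ independent copies. □

### 5.2 Cells and Groups

Fix a nonempty set $Z\subset V$, and put $r(x)=(h+\operatorname{dist}(x,Z))/100$. Choose a maximal family of points $x_a$ for which the balls $B(x_a,r_a/5)$ are disjoint, where $r_a=r(x_a)$. The *cells* are the balls $B_a=B(x_a,r_a)$. Two cells are *neighbors* if their distance is at most $h$.

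Since $r$ is $1/100$-Lipschitz and $r\ge h/100$, the usual properties of a Whitney cover hold. The balls $\frac12B_a$ cover $P$, and the balls $4B_a$ have bounded overlap. Each cell has at most $C$ neighbors, all of comparable radius. There is a partition of unity $\psi_a$, with $\psi_a$ vanishing outside $B_a$ and $C/r_a$-Lipschitz. If $r_a\ge10h$, then $4B_a$ misses $Z$. Every other cell contains at most $C$ vertices.

Given a partition of the cells into groups, call a cell *cut* if it has a neighbor in another group.

**Lemma 5.3.** *For every integer $s\ge C$, there is a partition into at most $C|Z|$ groups with at most $C|Z|/\sqrt s$ cut cells in total. Each group has at most $Cs$ cells that are cut or meet $Z$.*

*Proof.* We remove groups one at a time, while maintaining a set of marked cells. Initially, mark the at most $C|Z|$ cells that meet $Z$. If fewer than $s$ marked cells remain, all remaining cells form the last group.

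Otherwise, take a smallest closed ball, with center $p$ and radius $R$, containing the centers of $s$ remaining marked cells. Choose $R'\in[R,2R]$. The next group consists of the remaining cells centered within $R'$ of $p$. Before removing it, mark both members of every pair of remaining neighbors that it separates. We claim that some $R'$ involves at most $C\sqrt s$ cells in such pairs.

First, every remaining cell $B_a$ has a remaining marked center within distance $Cr_a$. Indeed, the cells meeting a shortest path from $x_a$ to $Z$ lie within that distance, and contain a chain of neighbors from $B_a$ to a cell meeting $Z$. Follow this chain for as long as its cells remain. The last cell reached meets $Z$ or has a removed neighbor, so it is marked.

Second, minimality of $R$ and doubling show that any fixed multiple of $B(p,R)$ contains at most $Cs$ remaining marked centers.

Now choose $R'$ uniformly. For $i\ge0$, consider the cells with $2^{-i-1}R<r_a\le2^{-i}R$ that could be involved. They lie within $CR$ of $p$. There are at most $C4^i$ of them by area, and at most $Cs$ by the two observations above. Each is involved with probability at most $C2^{-i}$. A cell with $r_a>R$ is involved only if it or a neighbor is centered within $2R$ of $p$, which allows at most $C$ cells. The expected number involved is therefore at most
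$$C+C\sum_{i\ge0}2^{-i}\min(4^i,s)\le C\sqrt s.$$

Each step thus lowers the number of remaining marked cells by at least $s-C\sqrt s\ge s/2$, so there are at most $C|Z|/s$ steps. Every cut cell is involved in some step no later than its removal, and each group contains at most $Cs$ marked cells. □

### 5.3 The Splitting Theorem

**Theorem 5.4.** *Let $P$ be $\Lambda$-regular and $0<\eta<1$. There is an integer $T=T(\eta,\Lambda)\le C\eta^{-14}$ for which the following holds. Suppose that $\mathsf Lw$ is supported in a nonempty set $Z$. Then there are at most $C|Z|$ functions $\chi_j\ge0$ with sum one, disjoint sets $Z_j\subset Z$, integers $y_j\ge0$, and random functions $w_j=\chi_jw+e_j$ such that:*

*(i) $|Z_j|+y_j\le T$, $\ \sum_jy_j\le\eta|Z|$, and $|Z\setminus\bigcup_jZ_j|\le\eta|Z|$;*

*(ii) $\mathsf Lw_j$ always differs from $\mathbf 1_{Z_j}\mathsf Lw$ in at most $y_j$ entries;*

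*(iii) $\sum_j\mathbb Ew_j=w$;*

*(iv) for any fixed $\theta_j\in[0,1]$ and any fixed partition of the indices into bundles $J$,*
$$\sum_J\mathbb E\Big\|\sum_{j\in J}\theta_je_j\Big\|^2\le\eta^2\|w\|^2.$$

*Proof.* Apply Lemma 5.3, with $s$ chosen below. Let $\chi_j$ be the sum of the $\psi_a$ in group $j$, and let $Z_j=\{z\in Z:\chi_j(z)=1\}$. The curvature created by the cutoff $\chi_j$ is the sum over $a$ of
$$\nu_{aj}=\psi_a\cdot\big(\mathsf L(\chi_jw)-\chi_j\mathsf Lw\big).$$
This vector vanishes unless $B_a$ is cut and group $j$ contains $B_a$ or one of its neighbors. Call such pairs $(a,j)$ *active*. Each cell is in at most $C$ active pairs, and each group in at most $Cs$. Also, $\sum_j\nu_{aj}=0$.

If $r_a<10h$, then $\nu_{aj}$ has at most $C$ nonzero entries, and we leave it alone. Otherwise write $B=B_a$, $r=r_a$ and $\chi=\chi_j$. For a test function $\varphi$, put $\xi=\psi_a\varphi$. Then
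$$\nu_{aj}\cdot\varphi=\sum_{il}c_{il}\big(\chi(i)-\chi(l)\big)\big[(\xi_i-\xi_l)w_l-\xi_l(w_i-w_l)\big].$$
On the contributing edges, $|\chi(i)-\chi(l)|\le Ch/r$. Hence
$$|\nu_{aj}\cdot\varphi|\le Cr^{-1}\big(\|w\|_{2B}\|\nabla\xi\|+\|\xi\|\,\|\nabla w\|_{2B}\big).$$
Apply (3) to $\xi$, and to $w$, which is harmonic in $4B$. For any $0<\lambda\le1$ we obtain
$$|\nu_{aj}\cdot\varphi|\le C\|w\|_{4B}\big(\lambda^{-2}r^{-4}\|\varphi\|_{2B}^2+\lambda^2\|\Delta\varphi\|_{2B}^2\big)^{1/2}.$$
Thus $\nu_{aj}$ defines a bounded functional on the range of the map $\varphi\mapsto(\lambda^{-1}r^{-2}\varphi,\lambda\Delta\varphi)|_{2B}$. Its Riesz representative in that range gives functions $f_{aj},b_{aj}$ supported in $2B$ with
$$\nu_{aj}+\mathsf Lb_{aj}=\mathsf Mf_{aj},\qquad\|b_{aj}\|\le C\lambda\|w\|_{4B},\qquad\|f_{aj}\|\le C\lambda^{-1}r^{-2}\|w\|_{4B}.$$
The representative depends linearly on $\nu_{aj}$, so $\sum_jb_{aj}=0$.

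We have $|\mathsf Mf_{aj}|_1\le Cr\|f_{aj}\|$. Apply Lemma 5.2 to $\mathsf Mf_{aj}$ with $q=\lceil\lambda^{-4}\rceil$, independently for each pair. This gives $g_{aj}$ with $\mathbb Eg_{aj}=0$ and $\mathbb E\|g_{aj}\|^2\le C\lambda^2\|w\|_{4B}^2$, such that $\nu_{aj}+\mathsf L(b_{aj}+g_{aj})$ has at most $Cq$ nonzero entries.

Set $e_j=\sum_a(b_{aj}+g_{aj})$, summing over the pairs just treated. Then (iii) holds. The supports of the $b_{aj}$ have bounded overlap, and the $g_{aj}$ are independent and centered. The sum in (iv) is therefore at most
$$C\sum_{a,j}\|b_{aj}\|^2+\sum_{a,j}\mathbb E\|g_{aj}\|^2\le C\lambda^2\|w\|^2.$$
Taking $\lambda=c\eta$ proves (iv).

Finally, a point of $Z$ with $0<\chi_j<1$ lies in a cut cell of group $j$, and every cell contains at most $C$ points of $Z$. So (ii) holds with $y_j$ equal to $Cq$ times the number of active pairs containing $j$. Both $\sum_jy_j$ and $|Z\setminus\bigcup Z_j|$ are at most $Cq|Z|/\sqrt s$, while $|Z_j|+y_j\le Cqs$. Taking $s=\lceil C\eta^{-10}\rceil$ proves (i). □

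## 6 ANALYSIS OF LOCAL SEARCH

### 6.1 Finding an Improving Swap

Splitting introduces a small error in the distortion, which the tolerance does not permit. We pay for it by taking only half a step on a small fraction of the pieces. Those pieces keep the cones of both configurations, and gain from the strict convexity of the norm.

*Proof of Theorem 4.1.* Let $S^*$ be an optimal set of $k$ cones and put $m=|S|$, so that $m-k\ge\varepsilon m/2$. Let $(u,\mu)$ and $(u^*,\mu^*)$ attain $E(S)$ and $E(S^*)$. Set
$$w=u^*-u,\qquad Z=S\cup S^*,\qquad\gamma=E(S)-E_k.$$
Then $\mathsf Lw=\mu-\mu^*$, $|Z|\le2m$, and $2\langle u,w\rangle=-\gamma-\|w\|^2$.

Apply Theorem 5.4 with $\eta=1/(16p)$, where $p=\lceil8/\varepsilon\rceil$. The hypothesis on $t$ lets us assume $t\ge\max(2T^2,pT)$. If $m\le t$, any $m$-element superset of $S^*$ is a suitable swap. So assume $m>t$.

*Choosing the half steps.* Give index $j$ the weight $|S\cap Z_j|$. Distribute the indices among $p$ classes, always adding to the lightest class. Each class then has weight at most $m/p+T\le2m/p$. For a chosen class, let $\theta_j=\frac12$ on that class and $\theta_j=1$ elsewhere, and define
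$$\Theta=\sum_j\big(2\theta_j\langle u,\mathbb Ew_j\rangle+\theta_j^2\langle\chi_jw,w\rangle\big).$$
By (iii), the average of $\Theta$ over the $p$ choices is $(1-\frac1{2p})2\langle u,w\rangle+(1-\frac3{4p})\|w\|^2$. We may therefore fix a class for which
$$\Theta\le-\frac\gamma2-\frac{\|w\|^2}{4p}.\tag{4}$$

*Balancing the count.* Put
$$a_j=y_j+|S^*\cap Z_j|-\mathbf 1_{\{\theta_j=1\}}|S\cap Z_j|.$$
These are integers in $[-T,T]$, and (i) gives
$$\sum_ja_j\le k-m+4\eta m+2m/p\le0.$$
The indices can be partitioned into bundles $J$ of size at most $2T$ with $\sum_{j\in J}a_j\le0$. To see this, append ones until the total is zero. Order the terms by taking a negative term when the running sum is positive, and a nonnegative term otherwise. All partial sums then lie in $(-T,T]$, so some nonempty block of at most $2T$ terms sums to zero. Remove it and repeat, discarding the appended ones at the end.

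For each bundle, let $u_J=u+\sum_{j\in J}\theta_jw_j$. By (ii), outside at most $\sum_{j\in J}y_j$ vertices,
$$\Omega-\mathsf Lu_J=\mu+\sum_{j\in J}\theta_j\mathbf 1_{Z_j}(\mu^*-\mu).$$
So $u_J$ uses at most $m+\sum_{j\in J}a_j\le m$ cones, of which at most $2T^2$ lie outside $S$. Adding unused members of $S$ gives a $t$-swap with distortion at most $\|u_J\|^2$.

*Summing the gains.* Let $\chi_J=\sum_{j\in J}\theta_j\chi_j$. By Cauchy–Schwarz, $\sum_J\chi_J^2\le\sum_j\theta_j^2\chi_j\le1$. Together with (iv) and (4), this yields
$$\sum_J\mathbb E\big(\|u_J\|^2-\|u\|^2\big)\le\Theta+(2\eta+\eta^2)\|w\|^2\le-\gamma/2.$$
There are at most $Cm$ bundles, so some realization of some $u_J$ lowers the distortion by at least $c\gamma/m$. □

### 6.2 Meeting the Tolerance

Geometric convergence toward $E_k$ need not reach $E_k$. We therefore aim at $E_{k+1}$, which is smaller by a definite amount.

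*Proof of Theorem 4.2.* Let $k=k(\delta)$. If $k\le t$, the first round with $m=k$ is an exhaustive search and succeeds. Otherwise put $m=\lceil(1+\varepsilon/3)(k+1)\rceil$, which is at most $(1+\varepsilon)k$. We may assume $m<n$, since the algorithm always stops by stage $n$. It suffices to show that stage $m$ ends with $E(S)\le E_k$.

For $v$ of mean zero, the bounds in Sec. 3.2 give
$$ch|\mathsf Lv|_2\le\|v\|\le Cnh|\mathsf Lv|_2.\tag{5}$$
Let $S^*,u^*$ attain $E_k$, and let $S_0$ be the initial set. Choose $\mu$ on $S_0$ so that $\Omega-\mu$ sums to zero and vanishes at all but one vertex of $S_0$. Then
$$|\Omega-\mu|_2\le2\sqrt n\,|\Omega_{V\setminus S_0}|_2\le2\sqrt n\,|\mathsf Lu^*|_2,$$
so $E(S_0)\le Cn^3E_k$ by (5). In particular, we may assume $E_k>0$.

Next fix $z\in S^*$, and let $g_i$ be the mean-zero solution of $\mathsf Lg_i=\mathbf 1_i-\mathbf 1_z$. By optimality, $u^*$ is orthogonal to every function whose Laplacian is supported in $S^*$. One such function is $u^*-\sum_{i\notin S^*}\Omega_ig_i$, so
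$$\|u^*\|^2=\sum_{i\notin S^*}\Omega_i\langle u^*,g_i\rangle.$$
By (5), $\sum_{i\notin S^*}|\Omega_i|\le C\sqrt n\,\|u^*\|/h$ and $\|g_i\|\le Cnh$. Hence some $i\notin S^*$ has $|\langle u^*,g_i\rangle|\ge cn^{-3/2}\|u^*\|\|g_i\|$. Adding a cone there shows that $E_{k+1}\le(1-cn^{-3})E_k$.

Apply Theorem 4.1 with $k+1$ and $\varepsilon/3$. After $n^2$ rounds,
$$E(S)\le(1-cn^{-3})E_k+Cn^3e^{-cn}E_k.$$
This is at most $E_k$ once $n$ exceeds a constant, which is ensured by $n>t$. □

## 7 HARDNESS

We prove Theorem 4.3 by encoding independent sets. Write $\alpha(G)$ for the independence number of a graph. Computing it is NP-hard for planar graphs of maximum degree three [Garey and Johnson 1977]. For cubic graphs, estimating it within a sufficiently small fixed fraction of the number of vertices is NP-hard [Chlebík and Chlebíková 2006].

### 7.1 Wires

Let $\mathsf L_0$ denote the graph Laplacian. On the lattice spanned by $(1,0)$ and $(\frac12,\frac{\sqrt3}2)$, the entries of $\mathsf L_0^2$ are $42,-10,2,1$ at distances $0,1,\sqrt3,2$ respectively, and zero beyond.

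A *wire* is a sequence of lattice points in which only consecutive points are within distance two. It must have exactly one step of length one, and an even number of steps of length $\sqrt3$ or $2$. To insert the unit step into a long vertical run, replace three steps $(0,\sqrt3)$ by
$$(1,\sqrt3),\quad(\tfrac12,\tfrac{\sqrt3}2),\quad(0,\sqrt3),\quad(-\tfrac32,\tfrac{\sqrt3}2).$$
Nonconsecutive points of the run then differ in height by at least $3\sqrt3/2>2$.

We represent the vertices of $G$ by points, and its edges by wires, on a closed mesh $P_0$ of unit equilateral triangles.

- *For part (a),* draw the planar graph on a square grid of polynomial size [Valiant 1981]. After refining the grid, add a detour to each edge that lacks a vertical segment. Refine by a further factor of twenty, and place the drawing on $2\mathbb Z\times\sqrt3\mathbb Z$. Insert one unit step per edge, in the middle of a vertical run. Let $P_0$ be a sufficiently large rhombic lattice torus containing the drawing.
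- *For part (b),* let $G$ be connected and cubic. Take an equilateral triangle of side $60$ for each vertex, glue sides according to the edges of $G$, and subdivide into unit triangles. Adjacent centers are joined by twenty collinear steps of length $\sqrt3$. Insert a unit step in the middle of each run, using a rotated copy of the replacement. The mesh has size linear in that of $G$.

Let $X$ be the set of all wire points, and let $H$ be the graph on $X$ joining points within distance two. It is obtained by subdividing each edge of $G$ an even number of times. Hence $\alpha(H)=\alpha(G)+\frac12(|X|-|V(G)|)$ [Poljak 1974].

Assign the sign $\sigma=1$ to the vertices of $G$. Reverse the sign across every long step, and keep it across the unit step. Then
$$\sigma_i\sigma_l(\mathsf L_0^2)_{il}\le-1\quad\text{on the edges of }H,\tag{6}$$
and $(\mathsf L_0^2)_{il}=0$ for all other distinct $i,l\in X$.

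### 7.2 Prescribing the Curvature

Let $W$ consist of all vertices within distance two of $X$, together with all vertices of degree other than six. Choose an integer vector $b$ of sum zero, with $b=\sigma$ on $X$, $n^2\le|b_i|\le n^4$ on $W\setminus X$, and $b=0$ elsewhere. Solve $\mathsf L_0\phi=b$ with $\sum\phi_i=0$, and give edge $il$ the length
$$1+\tau(\phi_i+\phi_l)/2,$$
where $\tau$ is a sufficiently small fixed negative power of $n$. The resulting meshes have the properties stated in the theorem.

In a unit equilateral triangle, the variation of the angle opposite side $\ell_1$ is $(2\,d\ell_1-d\ell_2-d\ell_3)/\sqrt3$. Summing around a vertex gives
$$\Omega=\Omega_0+\tau b/\sqrt3+O(\tau^2n^{O(1)}),$$
where $\Omega_0$ is the curvature of $P_0$. The matrices $\mathsf L$ and $\mathsf M$ are within $\tau n^{O(1)}$ of their unperturbed values $\mathsf L_0/\sqrt3$ and $\mathsf M_0$. The latter has entries $\sqrt3/2$ at vertices of degree six.

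A vector $x$ with a zero entry satisfies $x^\top\mathsf L_0x\ge n^{-2}|x|_2^2$, as one sees along a path from that entry to a largest one. The inverses in (1) thus have norm $n^{O(1)}$. Uniformly over $S\supset W\setminus X$, it follows that
$$\tau^{-2}E(S)=\min\{u^\top\mathsf M_0u:\ \mathsf L_0u=b\text{ outside }S\}+o(1).\tag{7}$$

### 7.3 Counting Cones

Measure distortion in units of $\tau^2\sqrt3/(2\cdot42^2)$. For an integer $1\le\ell\le|X|$, choose a rational $\delta$ within a quarter unit of $42\ell+1$ units. For $U\subset X$, put $z_U=\mathsf L_0(\sigma\mathbf 1_U)/42$. We may assume that $n$ is large.

Suppose that $U$ is independent in $H$ and has size $\ell$. Then $\mathsf L_0z_U$ equals $\sigma$ on $U$ and vanishes outside $W$, and $|z_U|_2^2=\ell/42$. By (7), $E(W\setminus U)\le\delta$. Therefore
$$\ell\le\alpha(H)\quad\Longrightarrow\quad k(\delta)\le|W|-\ell.\tag{8}$$

Conversely, suppose that $E(S)\le\delta$. Omitting any $i\in W\setminus X$ would cost at least $\Omega_i^2/\mathsf B_{ii}\ge c\tau^2n^3>\delta$. So $U=W\setminus S$ is contained in $X$. Let $e(U)\ge|U|-\alpha(H)$ be the number of edges it spans. Any $u$ admissible in (7) has $u\cdot z_U=|U|/42$, while (6) gives $|z_U|_2^2\le(42|U|-2e(U))/42^2$.

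Summing $u_i^2\ge2u_i(z_U)_i-(z_U)_i^2$ over the support of $z_U$ shows that $E(S)$ is at least $42|U|+2e(U)-o(1)$ units. By parity, $42|U|+2e(U)\le42\ell$. Hence $44|U|\le42\ell+2\alpha(H)$, and
$$k(\delta)\ge|W|-\ell+\frac{\ell-\alpha(H)}{22}.\tag{9}$$

By (8) and (9), $k(\delta)\le|W|-\ell$ exactly when $\alpha(H)\ge\ell$. This proves (a), since a polynomial enlargement of the torus ensures $|W|\le n^\beta$.

For (b), run a $(1+\varepsilon_0)$-approximation for each $\ell$, and accept $\ell$ if the answer is at most $(1+\varepsilon_0)(|W|-\ell)$. The largest accepted value lies between $\alpha(H)$ and $\alpha(H)+22\varepsilon_0|W|$. Since $|W|=O(|V(G)|)$, doing this on each component of a cubic graph estimates its independence number within $O(\varepsilon_0)|V(G)|$. That is NP-hard for small $\varepsilon_0$. □

## 8 LIMITATIONS AND FUTURE WORK

The swap size in our analysis is far too large for direct use. We have not optimized its exponent, and its dependence on $\Lambda$ comes from a compactness argument that gives no explicit value. It would be useful to know what guarantee is possible with very small swaps.

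The approximation scheme does not cover meshes with boundary or strongly graded meshes. Theorem 4.3(b) shows that good triangles alone are insufficient, but leaves open whether bounded genus could replace (R2). Our scheme also spends its slack on the number of cones. We do not know whether the distortion can be approximated within $1+\varepsilon$ using exactly $k$ cones. Finally, the auxiliary cones in Theorem 5.4 carry arbitrary real angles, so positive, bounded or quantized angles would require a different splitting argument.

## A MULTIPOLE ESTIMATE (DETAILS)

Here we prove Proposition 5.1. On a smooth surface one would cancel the first few moments of $\nu$. A rough mesh has no evident moments, and imposing conditions separately at each scale would make $d$ grow with $n$. We show instead that slow decay is detected by a winding number, which persists from each scale to the next. It can therefore be excluded by conditions at the largest scale alone.

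### A.1 Hölder Bounds and the Near Field

Work in a chart from (R2), and write $D_R$ for a disk of radius $R$, with $R$ at least a large multiple of $h$. Subtract from $f$ its mean on $D_R\setminus D_{R/2}$, and apply (2) with a cutoff varying only well inside that annulus. The Poincaré inequality gives
$$\|\nabla f\|_{D_{R/2}}^2\le C\|\nabla f\|_{D_R\setminus D_{R/2}}^2+CR^2\|\Delta f\|_{D_R}^2.$$
Add $C\|\nabla f\|_{D_{R/2}}^2$ to both sides and iterate; this is Widman's hole-filling argument. Below the mesh scale, use that gradients are constant on triangles. For some $\alpha=\alpha(\Lambda)\in(0,1)$, we obtain
$$\|\nabla f\|_{D_s}\le C(s/R)^\alpha\big(\|\nabla f\|_{D_R}+R\|\Delta f\|_{D_R}\big),\qquad0<s\le R.\tag{A.1}$$
This holds about any center. By Morrey's theorem [Gilbarg and Trudinger 2001, Theorem 7.19], such energy growth implies Hölder continuity: the right side, with $s=|x-y|$, also bounds $|f(x)-f(y)|$ on $D_{R/2}$.

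The first condition in $\Pi$ is $\sum_i\nu_i=0$, so that $\mathsf Lv=\nu$ is solvable. For $f$ of mean zero, solve $\Delta\varphi=f$. Then
$$|\langle v,f\rangle|=|\nu\cdot\varphi|\le|\nu|_1\operatorname{osc}_B\varphi.\tag{A.2}$$
The global Poincaré inequality and the Hölder bound give $\operatorname{osc}_P\varphi\le C\|f\|$. Thus the mean-zero solution has $\|v\|\le C|\nu|_1$, which proves the proposition when $r$ is bounded below.

For small $r$, center the chart at the center of $B$. Increasing $r$ by a constant factor, assume that $B\subset D_{r/8}$ and that $r/h$ is large. If $f$ is supported in $D_{2r}$, the Poincaré inequality gives $\|\nabla\varphi\|\le Cr\|f\|$, and so $\operatorname{osc}_B\varphi\le Cr\|f\|$. By (A.2),
$$\|v-\bar v\|_{D_{2r}}\le Cr|\nu|_1,\tag{A.3}$$
where $\bar v$ is the lumped mean over $D_{2r}$.

Let $\mathcal D(R)=\|\nabla v\|_{P\setminus D_R}$. Apply (2) to $v$ minus any constant $v_0$, with a cutoff that vanishes near the center and equals one outside $D_R$. Hole filling then gives the second of the bounds
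$$\mathcal D(R)\le\frac CR\|v-v_0\|_{L^2(D_R\setminus D_{R/2})},\qquad\mathcal D(R')\le C\Big(\frac R{R'}\Big)^\alpha\mathcal D(R),\tag{A.4}$$
valid for $r/2\le R\le R'\le\frac12$. In particular, $\mathcal D(r/2)\le C|\nu|_1$.

### A.2 The Conjugate Function

On each triangle near the annulus $r/4\le|x|\le3/4$, let $\hat v$ be an affine function whose gradient is $\nabla v$ turned by a positive right angle. These functions can be matched at edge midpoints. Indeed, the period around the midpoint polygon of a vertex $i$ is $\pm(\mathsf Lv)_i$, and the period around the hole is $\pm\sum_i\nu_i=0$.

Average the values of $\hat v$ at each vertex to obtain a continuous piecewise linear function $\tilde v$. On any triangle, both $|\nabla\tilde v|$ and $|\tilde v-\hat v|/h$ are bounded by $C\max|\nabla v|$, taken over the triangles touching it. Put $F=v+i\tilde v$, choosing the additive constants so that $F(\frac12,0)=0$. Then $F$ depends linearly on $\nu$.

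For $r\le R\le\frac14$, the estimate (A.1) and Morrey's theorem give
$$|F(x)-F(y)|\le C(|x-y|/R)^\alpha\,\mathcal D(R/2)\qquad(R\le|x|,|y|\le2R).\tag{A.5}$$
Define the amplitude $A(R)=\sup_{R/4\le|x|\le R}|F|$. Summing (A.5) over dyadic annuli and using (A.4), we find
$$\sup_{R\le|x|\le1/2}|F|\le C\mathcal D(R/2)\le CA(R).\tag{A.6}$$
In particular, $|F|\le C|\nu|_1$ for $r\le|x|\le\frac12$.

### A.3 Limits Are Quasiregular

A continuous planar map in $W^{1,2}_{\rm loc}$ is *$Q$-quasiregular* if $|DF|^2\le Q\det DF$ almost everywhere.

**Lemma A.1.** *Consider a sequence of $\Lambda$-regular meshes, functions $F$ as above, and radii $R$, with $R\to0$, $r/R\to0$ and $A(R)>0$. A subsequence of the maps $F(R\,\cdot)/A(R)$ converges locally uniformly on $\{|x|>\frac14\}$ to a bounded $Q$-quasiregular map $F_\infty$, where $Q=Q(\Lambda)$.*

*Proof.* Use the same letters for the rescaled functions. They are uniformly bounded by (A.6). By (3) and (A.1), they have locally bounded energy and are locally equicontinuous. So a subsequence converges locally uniformly, and weakly in $W^{1,2}_{\rm loc}$. The rescaled mesh size tends to zero, and (A.1) shows that $\hat v-\tilde v\to0$ locally uniformly.

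For a smooth compactly supported $\zeta\ge0$, integrate by parts on each triangle:
$$\int\zeta|\nabla v|^2\,dA=\sum_{\text{triangles}}\int\zeta\,dv\wedge d\hat v=\int\hat v\,d\zeta\wedge dv+\sum_{\text{edges }e}\pm\int_e\zeta\,[\hat v]\,dv.$$
Along an edge, $dv$ is constant and the jump $[\hat v]$ has mean zero. Each edge term is thus at most $C\operatorname{osc}_e\zeta$ times the energy of the two adjacent triangles, and their sum tends to zero. By uniform and weak convergence, the remaining term tends to $\int\zeta\det DF_\infty$.

On the other hand, lower semicontinuity and the bound on $\nabla\tilde v$ give $\int\zeta|DF_\infty|^2\le Q\lim\int\zeta|\nabla v|^2\,dA$. Since $\zeta$ is arbitrary, the lemma follows. □

We use the following standard facts [Astala et al. 2009, Chapters 3 and 5]. By the measurable Riemann mapping theorem and Stoilow factorization, $F_\infty=g\circ\omega$, where $g$ is holomorphic and $\omega$ is a $Q$-quasiconformal homeomorphism of $\mathbb C$ fixing zero. There is $H=H(Q)\ge1$ such that $|\omega(x)|\le H|\omega(y)|$ whenever $|x|\le4|y|$. For large $|x|$, the value $|\omega(x)|$ is bounded below by a positive multiple of $|x|^{1/Q}$.

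Since $g$ is bounded near infinity, either $F_\infty\equiv0$ or
$$F_\infty(x)=(c_0+o(1))\,\omega(x)^{-j}\qquad(x\to\infty)\tag{A.7}$$
for some $c_0\ne0$ and integer $j\ge0$.

### A.4 Slow Decay Persists

Put $N=\lceil2Q\rceil$ and $\kappa=H^{-N}/2$. Call a radius $R$ *slow* if $|F|>\kappa A(R)$ on the circle $|x|=R$, and the winding number of $F$ about zero along this circle is at least $-N$.

**Lemma A.2.** *There is $K=K(\Lambda)\ge8$ such that, whenever $Kr\le R\le K^{-2}$, some $R'\in[2R,KR]$ satisfies one of the following:*

*(a) $R'$ is slow;*

*(b) $R$ is not slow, and $A(R')\le(R/R')^2A(R)$.*

*Proof.* If $A(R)=0$, then (b) holds by (A.6). If no $K$ works, take counterexamples with $K\to\infty$, and pass to the limit $F_\infty$ of Lemma A.1.

Suppose first that (A.7) holds with $j\le N$. On a large circle $|x|=\rho$, the map $F_\infty$ has winding number $-j$, and
$$\min_{|x|=\rho}|F_\infty|\ge(H^{-j}-o(1))\sup_{\rho/4\le|x|\le\rho}|F_\infty|.$$
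Fix a sufficiently large $\rho$. By uniform convergence, $\rho R$ is slow for all late terms of the sequence, so (a) holds for them.

Otherwise $F_\infty\equiv0$ or $j>N$. Then only finitely many of the radii $R$ are slow. If infinitely many were, $F_\infty$ would satisfy $|F_\infty|\ge\kappa$ on the unit circle, with winding number at least $-N$. By the argument principle, this winding number is minus the number of zeros of $g$ outside the image of the circle under $\omega$, including infinity. That would force $j\le N$.

In this second case we also have $F_\infty(x)=o(|x|^{-2})$, since $F_\infty\equiv0$ or $j/Q>2$. For a fixed large $\rho$, it follows that $A(\rho R)\le\rho^{-2}A(R)$ for all late terms, so (b) holds for them. Both cases contradict the choice of counterexamples. □

### A.5 Proof of Proposition 5.1

By Sec. A.1, we may assume $r\le K^{-3}$. In addition to $\sum\nu_i=0$, require that $F$ vanish at equally spaced points of the segment $[K^{-2},\frac12]\times\{0\}$. Choose their spacing small enough, in terms of $\Lambda$, that (A.5) and (A.6) give
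$$|F(R,0)|\le\kappa A(R)\qquad\text{for }K^{-2}\le R\le K^{-1}.$$
These are a bounded number of linear conditions on $\nu$, and they define $\Pi$.

When $\Pi\nu=0$, no radius in $[K^{-2},K^{-1}]$ is slow. Nor is any radius in $[Kr,K^{-2}]$, since repeated use of Lemma A.2 would carry a slow radius into the former interval. Alternative (b) therefore applies at every step of an iteration starting at $R=Kr$. Using (A.6) between successive radii and beyond the last one, we obtain
$$|v(x)|\le C(r/|x|)^2\,|\nu|_1\qquad\text{for }r\le|x|\le\tfrac12.\tag{A.8}$$

The norm of $v$ on this annulus is thus at most $Cr|\nu|_1$. Comparing (A.8) with (A.3) on $D_{2r}\setminus D_r$ gives $|\bar v|\le C|\nu|_1$, so the same norm bound holds on $D_{2r}$.

Finally, take a cutoff $\zeta$ that vanishes on $D_{1/4}$ and equals one outside $D_{1/3}$. By (2) and (A.8), $\|\nabla(\zeta v)\|\le Cr^2|\nu|_1$. Since $\zeta v$ vanishes on a set of area at least $c$, the global Poincaré inequality gives $\|\zeta v\|\le Cr^2|\nu|_1$. Together these bounds give $\|v\|\le Cr|\nu|_1$. □
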